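\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Mop}{\mathcal{M}}
\newcommand{\Diss}{\mathcal{D}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Nex}{\mathcal{N}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Bmf}{\mathsf{B}}
\newcommand{\Lq}{\mathsf{L}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Dk}{\mathsf{D}}
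\newcommand{\Ck}{\mathsf{C}}
\newcommand{\Gemp}{\widehat{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Dynamic Central Limit Theorem\\ for Finite-Dimensional Mean-Field Quantum Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kar's dynamic central limit theorem for $N$ quantum particles on $\C^d$ with mean-field interaction, individual homodyne measurement and a pure product initial state. On any finite horizon, the fluctuations of a tagged conditional state and of the empirical mean converge jointly to the solution of a linear system, which is Gaussian given the tagged innovation. This covers the original form of the theorem, stated under a decorrelation hypothesis, and its later unconditional form. The proof uses Kar's representation of the unnormalised filter as a symmetric vector over the space of measurement records. Transporting this vector to the final time gives a closed mean-field system with a constant condensate, and one deterministic Gr\"onwall estimate then bounds the correlations. An orthogonal decomposition reduces the leading part of the pair correlation to a one-particle commutator. No stochastic hierarchy, stopping argument or Fock-space limit is needed.
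\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The problem}

Take $N$ identical particles with state space $\C^d$, coupled by a mean-field pair interaction, started in a pure product state, and each observed through its own homodyne channel. Kolokoltsov \cite{KolLLN,KolMFG} proved that the conditional state $\Gamma^{(1)}_t$ of a tagged particle approaches a one-particle filter $\gamma_t$ driven by the same innovation. See \cite{dBGH} for infinite dimensions and \cite{Guo} for mixed states and inefficient detection. Open Problem 3 of \cite[\S8]{KolSurvey} concerns the fluctuations around this limit. Kar studies them through
\begin{equation}\label{eq:FG}
F^N_t:=\sqrt N\big(\Gamma^{(1)}_t-\gamma_t\big),\qquad \Gemp^N_t:=\sqrt N\big(\overline\Gamma_t-\eta_t\big),
\end{equation}
where $\overline\Gamma_t$ is the average of the one-particle states and $\eta_t=\E\gamma_t$.

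Kar's paper has two versions. The first \cite{Kar1} proves convergence of \eqref{eq:FG} under a decorrelation Hypothesis (A) (Theorem 13.1). Without that hypothesis it proves tightness, the limiting equations and a formula for the mean covariance (Theorem 13.3, Corollary 13.4). The revision \cite[Theorems 1.1, 1.2]{Kar2} proves convergence with no decorrelation hypothesis. We reprove these results. The statements are Kar's, and our contribution is the shorter argument.

\subsection{The limiting object}

In the notation of Section \ref{sec:model}, the limit solves
\begin{align}
d\gamma_t&=\Lop_t\gamma_t\,dt+\Mop[\gamma_t]\,dW_t,\label{eq:sys1}\\
d\Gemp_t&=\big(\Lop_t\Gemp_t-i[\Bmf(\Gemp_t),\eta_t]\big)dt+d\mathcal W_t,&\Gemp_0&=0,\label{eq:sys2}\\
dF_t&=\big(\Lop_tF_t-i[\Bmf(\Gemp_t),\gamma_t]\big)dt+D\Mop[\gamma_t](F_t)\,dW_t+dV_t,&F_0&=0.\label{eq:sys3}
\end{align}
Here $W$ is a Brownian motion. Given $W$, the pair $(V,\mathcal W)$ is a Gaussian martingale. Its covariance is built from the limit of $N\Delta^{(12)}_t$, where $\Delta^{(12)}_t$ is the connected correlation of two particles. Under Hypothesis (A) the covariance is deterministic, so that $(V,\mathcal W)$ is independent of $W$. The full statement is Theorem \ref{thm:main}.

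\subsection{Method}

The theorem follows from two facts: $N\Delta^{(12)}_t$ is bounded in $L^2$, and it converges in $L^2$ to a function of the first two innovations. The second fact is the key step of \cite{Kar2}. That paper also introduces the representation we use, in which the unnormalised filter is a symmetric vector in a tensor power of $\hh=L^2(\text{records};\C^d)$. The proof there has three further components (see \cite[\S1.3]{Kar2}), and we dispense with each.

\emph{The stochastic hierarchy.} Both versions bound the correlations through It\^o inequalities for the excitation probabilities of all sets of labels, coupled to moments of an empirical deviation (\cite[\S\S7--9]{Kar1}, \cite[\S\S6--7]{Kar2}). We instead carry the symmetric vector to the final time with the one-particle propagator. This removes the noise and leaves a Schr\"odinger equation whose condensate does not move (Lemma \ref{lem:closed}). The only moment estimate on excitations is then Lemma \ref{lem:moments}.

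\emph{The passage to a Gaussian state.} In \cite[\S11]{Kar2} the conditional two-particle matrix elements are recovered by an expansion on exponential vectors, followed by Gaussian regression. We stay at finite $N$. We show that removing an excitation from one particle acts on the conditional state, to leading order, as $s+iO$, with $s$ a real scalar and $O$ a sum of one-particle observables (Proposition \ref{prop:key}). In a covariance the scalar drops out and $iO$ contributes a commutator, which involves only one other particle.

\emph{Localisation and tightness.} The argument gives convergence in $L^2$ directly. The driving martingales are therefore close to sums of conditionally independent terms. This replaces the stopping times, the $y\log y$ estimate and the separate tightness proof of \cite[\S\S8--9]{Kar2}, and the exponential moments of \cite[\S9]{Kar1}.

The tools we apply to the closed system are familiar ones, and we prove what we need of them. Counting excitations is the method of \cite{Pickl,KnowlesPickl}, with higher moments as in \cite{BPPS}. Comparison with a quadratic Hamiltonian on the $N$-particle space appears in \cite{MPP}. The symplectic evolution of fluctuation fields goes back to \cite{Hepp}; see also \cite{BKS,BCFN}. Treating a system together with its output as a closed system is the idea behind the dilations of \cite{HP}.

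\subsection{Contents}

Section \ref{sec:model} fixes the model and lists the three standard results that are quoted. Section \ref{sec:exc} bounds the pair correlation, and Section \ref{sec:exact} derives the equations for \eqref{eq:FG}. Section \ref{sec:pair} finds the limit of the pair correlation. Section \ref{sec:clt} proves the central limit theorem, and Section \ref{sec:status} matches it with Kar's statements.

\section{The model, notation, and quoted facts}\label{sec:model}

\subsection{The filters}

\begin{assumption}[Standing hypotheses]\label{ass}
The dimension $2\le d<\infty$ and the horizon $T<\infty$ are fixed. $H=H^*$ and $L$ are $d\times d$ matrices. $A=A^*$ acts on $\C^d\otimes\C^d$ and commutes with the swap of the factors. The state $\gamma_0=|\psi_0\rangle\langle\psi_0|$ is pure and deterministic.
\end{assumption}

This assumption is in force throughout. Constants $C$ depend only on these data. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms in finite dimensions, and $\HH$ for the real Euclidean space of traceless Hermitian $d\times d$ matrices. A particle label on an operator indicates the factor on which it acts. Put $\Lq:=L+L^*$ and
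\begin{gather*}
\Diss\rho:=L\rho L^*-\tfrac12\{L^*L,\rho\},\qquad \Mop[\rho]:=L\rho+\rho L^*-\Tr(\Lq\rho)\rho,\qquad \Bmf(\rho):=\Tr_2\big(A(1\otimes\rho)\big),\\
D\Mop[\rho](\xi):=L\xi+\xi L^*-\Tr(\Lq\xi)\rho-\Tr(\Lq\rho)\xi .
\end{gather*}
In a product basis of Hermitian matrices, $A$ has a real symmetric coefficient matrix. Diagonalising it gives a finite sum
\begin{equation}\label{eq:A}
A=\sum_\alpha\lambda_\alpha\,a^\alpha\otimes a^\alpha,\qquad \lambda_\alpha\in\R,\quad a^\alpha=(a^\alpha)^*.
\end{equation}

Let $B_1,B_2,\dots$ be independent Brownian motions, the same for every $N\ge2$. With $H_N:=\sum_jH_j+N^{-1}\sum_{j<k}A_{jk}$, the conditional state solves
\begin{equation}\label{eq:N}
d\Gamma^N=\Big(-i[H_N,\Gamma^N]+\sum_{j\le N}\Diss_j\Gamma^N\Big)dt+\sum_{j\le N}\big(L_j\Gamma^N+\Gamma^NL_j^*-\Tr(\Lq_j\Gamma^N)\Gamma^N\big)dB_j
\end{equation}
with $\Gamma^N_0=\gamma_0^{\otimes N}$. Its one- and two-particle marginals are $\Gamma^{(j)}$ and $\Gamma^{(j,k)}$, with particle $j$ in the first factor. Set $\overline\Gamma:=N^{-1}\sum_j\Gamma^{(j)}$ and, for $j\ne k$,
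\[
\Delta^{(jk)}:=\Gamma^{(j,k)}-\Gamma^{(j)}\otimes\Gamma^{(k)},\qquad \Theta^{(jk)}:=\Tr_2\big((1\otimes\Lq)\Delta^{(jk)}\big).
\]
We put $\Theta^{(jj)}:=0$. By pathwise uniqueness, permuting the noises permutes the particles. We call this \emph{exchangeability}.

Let $\Lop_t:=-i[H+\Bmf(\eta_t),\,\cdot\,]+\Diss$, where $\eta$ solves the Hartree--Lindblad equation $\dot\eta_t=\Lop_t\eta_t$, $\eta_0=\gamma_0$. The reference filter $\gamma_j$ solves \eqref{eq:sys1} from $\gamma_0$ with $B_j$ in place of $W$, and $\gamma:=\gamma_1$. While $\eta$ exists, $\E\gamma_t$ and $\eta_t$ obey the same linear equation. Hence $\eta_t=\E\gamma_t$ is a state, and $\eta$ is global.

\subsection{Quoted facts}

Beyond basic It\^o calculus we use the following.

\begin{itemize}
\item[(Q1)] \emph{The linear filter} \cite[Chs.\ 2, 3, 5]{BG}. Consider an equation of the form \eqref{eq:N} in finite dimensions, with a continuous deterministic Hamiltonian $K_t$ and initial state $|\psi\rangle\langle\psi|$. It has a pathwise unique strong solution $\Gamma$ with values in the states. On Wiener space, with coordinates $\omega_j$, let
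\[
dg_t=\Big(-iK_t-\tfrac12\sum_jL_j^*L_j\Big)g_t\,dt+\sum_jL_jg_t\,d\omega_j(t),\qquad g_0=1 .
\]
Then $g_t$ is invertible and $\sup_{t\le T}|g_t^{\pm1}|$ has all moments. For $t\le\tau$, the matrix $g_\tau g_t^{-1}$ is independent of $\omega|_{[0,t]}$, and $(g_\tau g_t^{-1})^*g_\tau g_t^{-1}$ has mean $1$. The record $Y=(B_j+\int_0^\cdot\Tr(\Lq_j\Gamma_s)ds)_j$ on $[0,\tau]$ has density $|g_\tau\psi|^2$ with respect to Wiener measure, and $\Gamma_t$ is the projection onto $g_t(Y)\psi$.

\item[(Q2)] \emph{The martingale central limit theorem} \cite[Thm.\ 7.1.4]{EK}. Suppose that continuous local martingales in $\R^n$ start at $0$ and that their brackets converge in probability, at each time, to a continuous deterministic function. Then they converge in law to the continuous centred Gaussian martingale with that bracket.

\item[(Q3)] \emph{Stability of linear equations}, a special case of \cite[Thm.\ 5.4]{KP}. Let $Z$ be a continuous matrix-valued semimartingale, let $I^N$ be continuous and adapted, and let $X^N=I^N+\int_0^\cdot dZ\,X^N$. If $(Z,I^N)$ converges in law, then so does $(Z,I^N,X^N)$, and the limit satisfies the same equation. Further continuous adapted components that converge jointly may be carried along.
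\end{itemize}
Convergence in law of processes always refers to the uniform topology on $[0,T]$.

\section{Excitations and the correlation bound}\label{sec:exc}

\subsection{A closed system on the space of records}

Fix $\tau\in(0,T]$; no constant in this section depends on $\tau$. Let $\QQ$ be Wiener measure on $C([0,\tau])$ and $\hh:=L^2(\QQ;\C^d)$, so that $\hh^{\otimes N}=L^2(\QQ^{\otimes N};(\C^d)^{\otimes N})$. Inner products are linear on the right.

From now on $g_t$ is the matrix of (Q1) for one particle with Hamiltonian $H+\Bmf(\eta_t)$. Let $\chi_t$ solve the linear equation of (Q1) for $H_N$, starting from $\psi_0^{\otimes N}$. We have the unit vectors
\[
\varphi:=g_\tau\psi_0\in\hh,\qquad \Omega:=\varphi^{\otimes N}\in\hh^{\otimes N},\qquad \chi:=\chi_\tau\in\hh^{\otimes N}.
\]
Let $Y^N$ be the record of \eqref{eq:N} and $\Psi:=\chi(Y^N)/|\chi(Y^N)|$. By (Q1), $\Gamma^N_\tau=|\Psi\rangle\langle\Psi|$. If $O$ is multiplication by a bounded matrix-valued function of the records, then also
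\begin{equation}\label{eq:transfer}
\E\,|O(Y^N)\Psi|^2=\|O\chi\|^2 .
\end{equation}
When such an operator acts on $\Psi$ we omit the argument $Y^N$, and we write $\av O:=\ip\Psi{O\Psi}$.

On $\hh$ let $P:=|\varphi\rangle\langle\varphi|$ and $Q:=1-P$. Define the excitation number and, for a bounded operator $y$ on $\hh$, the fluctuation field:
\[
\Nex:=\sum_jQ_j,\qquad \X(y):=\frac1{\sqrt N}\sum_j\big(y_j-\ip\varphi{y\varphi}\big).
\]

\begin{lemma}[Removal of the noise]\label{lem:closed}
There are self-adjoint operators $a^\alpha_t$ on $\hh$, $t\le\tau$, independent of $N$, such that $\|a^\alpha_t\|\le C$ and $f^\alpha_t:=Qa^\alpha_t\varphi$ is continuous in $t$, with the following property. Up to a constant phase, $\chi=\xi_\tau$, where $\xi$ is a $C^1$ path of symmetric vectors satisfying $\xi_0=\Omega$ and
\begin{equation}\label{eq:closed}
i\dot\xi_t=\Ham_t\xi_t,\qquad \Ham_t:=\frac12\sum_\alpha\lambda_\alpha\Big(\X(a^\alpha_t)^2-N^{-1/2}\X\big((a^\alpha_t)^2\big)\Big).
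\end{equation}
\end{lemma}

\begin{proof}
Let $\hh_t\subset\hh$ consist of the functions of $\omega|_{[0,t]}$. By (Q1), multiplication by $g_\tau g_t^{-1}$ is an isometry $J_t:\hh_t\to\hh$. Put $a^\alpha_t:=J_ta^\alpha J_t^*$, so that $J_ta^\alpha=a^\alpha_tJ_t$. Since $\varphi=J_tg_t\psi_0$,
\[
a^\alpha_t\varphi=g_\tau g_t^{-1}a^\alpha g_t\psi_0,\qquad e^\alpha_t:=\ip\varphi{a^\alpha_t\varphi}=\E\Tr(a^\alpha\gamma_t)=\Tr(a^\alpha\eta_t).
\]
The product $g_t(\omega_1)\otimes\dots\otimes g_t(\omega_N)$ solves the $N$-particle linear equation with Hamiltonian $\sum_j(H+\Bmf(\eta_t))_j$. By variation of constants, $\xi_t:=J_t^{\otimes N}\chi_t$ therefore satisfies, pathwise,
\[
\xi_t=\Omega-i\int_0^tJ_s^{\otimes N}K_s\chi_s\,ds,\qquad K_s:=\frac1N\sum_{j<k}A_{jk}-\sum_j\Bmf(\eta_s)_j .
\]
The integrand and $a^\alpha_t\varphi$ are continuous in $L^2$, by dominated convergence and the moments in (Q1). Completing the square in \eqref{eq:A} gives
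\[
K_t=\frac1{2N}\sum_\alpha\lambda_\alpha\Big[\Big(\sum_j(a^\alpha_j-e^\alpha_t)\Big)^2-\sum_j(a^\alpha_j)^2-N^2(e^\alpha_t)^2\Big].
\]
Moving $J_t^{\otimes N}$ through $K_t$ replaces $a^\alpha$ by $a^\alpha_t$. This yields $\Ham_t$ plus a real deterministic scalar, which a phase removes. Finally, a permuted copy of $\xi$ solves \eqref{eq:closed} with the same initial value, and the equation preserves the norm of the difference. So $\xi_t$ is symmetric.
\end{proof}

The phase affects neither $\Gamma^N_\tau$ nor \eqref{eq:transfer}, so we take $\chi=\xi_\tau$.

\subsection{Moments of the excitation number}

Let $E_n$ be the spectral projection of $\Nex$ at $n$, and let $\|\xi\|_{(m)}:=\|(1+\Nex)^m\xi\|$ for integers $m\ge0$. The field $\X(y)$ changes $\Nex$ by at most one. The operator $\hat y:=y-\ip\varphi{y\varphi}$ satisfies $P\hat yP=0$, so $\hat y=Q\hat y+P\hat yQ$. Cauchy--Schwarz over the labels gives
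\[
|\ip{\xi'}{\X(y)\xi}|\le\|\hat y\|\big(\|\Nex^{1/2}\xi'\|\,\|\xi\|+\|\xi'\|\,\|\Nex^{1/2}\xi\|\big)
\]
for all $\xi,\xi'\in\hh^{\otimes N}$, symmetric or not. Hence
\begin{equation}\label{eq:field}
\|\X(y)E_n\|\le4\|y\|\sqrt{n+1}.
\end{equation}

\begin{lemma}[Propagation of moments]\label{lem:moments}
Suppose that $\Ham'_t$ is self-adjoint, changes $\Nex$ by at most two, and satisfies $\|\Ham'_tE_n\|\le C(n+1)$. Then every $C^1$ solution of $i\dot\xi_t=\Ham'_t\xi_t$ obeys $\|\xi_t\|_{(m)}\le C_m\|\xi_s\|_{(m)}$ for $s,t\in[0,\tau]$. In particular $\|\chi\|_{(m)}\le C_m$ for every $m$.
\end{lemma}

\begin{proof}
Put $\mu_n:=(1+n)^{2m}$. For $|n-n'|\le2$ we have $(n+1)|\mu_n-\mu_{n'}|\le C_m\sqrt{\mu_n\mu_{n'}}$. Thus
\[
\Big|\frac d{dt}\|\xi_t\|_{(m)}^2\Big|\le\sum_{|n-n'|\le2}|\mu_n-\mu_{n'}|\,\big|\ip{E_{n'}\xi_t}{\Ham'_tE_n\xi_t}\big|\le C_m\|\xi_t\|_{(m)}^2,
\]
and Gr\"onwall's lemma applies in both time directions. By \eqref{eq:field} the hypotheses hold for $\Ham_t$, and $\Nex\Omega=0$.
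\end{proof}

\subsection{The bound on the pair correlation}

Let $p(\omega)$ be the projection of $\C^d$ onto $\varphi(\omega)\ne0$, and let $q:=1-p$. Both act on $\hh$ by multiplication. For $j\ne k$ define the random variables
\[
\eps_j:=|q_j\Psi|,\qquad \eps_{jk}:=|q_jq_k\Psi|,\qquad \Zc:=1+\av{\mathsf n^2},\quad\text{where }\mathsf n:=\sum_jq_j .
\]
For a constant Hermitian matrix $x$, the matrix function $x':=x-\Tr(px)$ satisfies $px'p=0$. Therefore
\begin{equation}\label{eq:split}
x'=qx'+px'q .
\end{equation}
The next proof combines the pathwise inequality of \cite[Thm.\ 4.1]{Kar2}, whose short derivation we include, with Lemma \ref{lem:moments}.

\begin{proposition}[Correlation rate]\label{prop:rate}
We have $\E\Zc^2\le C$ and
\begin{equation}\label{eq:sum}
\sum_{j\ne k}|\Delta^{(jk)}_\tau|^2\le C\sum_{j\ne k}(\eps_{jk}+\eps_j\eps_k)^2\le C\Zc .
\end{equation}
Consequently $\sup_{t\le T}\E|\Delta^{(12)}_t|^2\le CN^{-2}$.
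\end{proposition}

\begin{proof}
Since $q\varphi=0$, we have $q=qQ=Qq$. So $\mathsf n$ commutes with $\Nex$ and $0\le\mathsf n\le\Nex$. Jensen's inequality and \eqref{eq:transfer} give $\E\Zc^2\le\|(1+\mathsf n)^2\chi\|^2\le\|\chi\|_{(2)}^2\le C$.

For Hermitian $x,z$ of norm at most one,
\[
\Tr\big((x\otimes z)\Delta^{(jk)}_\tau\big)=\av{x'_jz'_k}-\av{x'_j}\av{z'_k}.
\]
Insert \eqref{eq:split} and let each outer $q$ act on the adjacent $\Psi$. This gives $|\av{x'_j}|\le C\eps_j$ and $|\av{x'_jz'_k}|\le C(\eps_{jk}+\eps_j\eps_k)$, which proves the first inequality in \eqref{eq:sum}. The second follows from $\sum_{j\ne k}\eps_{jk}^2\le\av{\mathsf n^2}$ and $(\sum_j\eps_j^2)^2=\av{\mathsf n}^2\le\av{\mathsf n^2}$. The last claim follows by exchangeability, since $\tau$ was arbitrary.
\end{proof}

\section{Exact equations at finite $N$}\label{sec:exact}

The identities here are those of \cite[\S6]{Kar1}. Take the partial trace of \eqref{eq:N} over all particles but $j$, and substitute $\Gamma^{(j,k)}=\Gamma^{(j)}\otimes\Gamma^{(k)}+\Delta^{(jk)}$. For $k\ne j$ the coefficient of $dB_k$ is $\Tr_2((1\otimes\Lq)\Gamma^{(j,k)})-\Tr(\Lq\Gamma^{(k)})\Gamma^{(j)}=\Theta^{(jk)}$. In the drift, use $\Tr_2[A,\rho\otimes\sigma]=[\Bmf(\sigma),\rho]$. The result is
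\begin{equation}\label{eq:reduced}
d\Gamma^{(j)}=\big(\Lop_t\Gamma^{(j)}-i[\Bmf(\overline\Gamma-\eta),\Gamma^{(j)}]+\rho^{(j)}\big)dt+\Mop[\Gamma^{(j)}]\,dB_j+\sum_k\Theta^{(jk)}dB_k,
\end{equation}
where
\[
\rho^{(j)}:=\frac iN[\Bmf(\Gamma^{(j)}),\Gamma^{(j)}]-\frac iN\sum_{k\ne j}\Tr_2[A,\Delta^{(jk)}].
\]
Define the $\HH^2$-valued martingale $M^N=(M^{\mathrm{id}},M^{\mathrm{mf}})$ by
\begin{equation}\label{eq:M}
M^N:=\frac1{\sqrt N}\sum_{k\le N}\int_0^\cdot\zeta^N_k\,dB_k,\qquad \zeta^N_k:=\Big(N\Theta^{(1k)},\ \Mop[\Gamma^{(k)}]+\sum_j\Theta^{(jk)}\Big).
\end{equation}
Let $Z$ be the semimartingale of linear maps on $\HH^2$ with $Z_0=0$ and
\[
dZ_t\,(F,G):=\Big(\big(\Lop_tF-i[\Bmf(G),\gamma_t]\big)dt+D\Mop[\gamma_t](F)\,dB_1,\ \ \big(\Lop_tG-i[\Bmf(G),\eta_t]\big)dt\Big).
\]
It has bounded coefficients, is a function of $B_1$, and does not depend on $N$.

\begin{proposition}[Linearisation]\label{prop:lin}
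The pair $X^N:=(F^N,\Gemp^N)$ satisfies $\E\sup_{t\le T}|X^N_t|^2\le C$ and
\begin{equation}\label{eq:lin}
X^N=\int_0^\cdot dZ\,X^N+M^N+R^N,\qquad \E\sup_{t\le T}|R^N_t|\le CN^{-1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Subtract the equation for $\gamma$ from \eqref{eq:reduced} at $j=1$, and the equation for $\eta$ from the average of \eqref{eq:reduced}. Since $\Mop[\gamma+\xi]-\Mop[\gamma]=D\Mop[\gamma](\xi)-\Tr(\Lq\xi)\xi$, we obtain \eqref{eq:lin} with $R^N=(R',R'')$ and
\begin{align*}
\sqrt N\,dR'&=\big(N\rho^{(1)}-i[\Bmf(\Gemp^N),F^N]\big)dt-\Tr(\Lq F^N)F^N\,dB_1,\\
\sqrt N\,dR''&=\Big(\sum_j\rho^{(j)}-i[\Bmf(\Gemp^N),\Gemp^N]\Big)dt .
\end{align*}
By Proposition \ref{prop:rate}, $N\rho^{(j)}$ and $\zeta^N_k$ are bounded in $L^2$, uniformly in time, labels and $N$. Since $|X^N|\le C\sqrt N$, the quadratic terms in $dR^N$ have coefficients at most $C|X^N|$. Doob's inequality now gives
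\[
\E\sup_{s\le t}|X^N_s|^2\le C+C\int_0^t\E|X^N_s|^2ds,
\]
and Gr\"onwall's lemma proves the first bound. The Burkholder--Davis--Gundy inequality in $L^1$ then gives $\sqrt N\,\E\sup_t|R^N_t|\le C(1+\E\sup_t|X^N_t|^2)\le C$.
\end{proof}

Let $Y_j:=B_j+\int_0^\cdot\Tr(\Lq\gamma_{j,s})ds$ be the record of $\gamma_j$. By Proposition \ref{prop:lin} and exchangeability, for each fixed $j$,
\begin{equation}\label{eq:records}
\Gamma^{(j)}\to\gamma_j\quad\text{and}\quad Y^N_j\to Y_j\qquad\text{uniformly in time, in probability.}
\end{equation}

\section{The limit of the pair correlation}\label{sec:pair}

We return to the fixed time $\tau$ and the notation of Section \ref{sec:exc}.

\subsection{Linearised dynamics of the fields}

For an operator $R$ on $\hh^{\otimes N}$, write $R=O(N^{-s})$ if there is an $l$ such that $\|R\xi\|_{(m)}\le C_mN^{-s}\|\xi\|_{(m+l)}$ for all $m$ and $\xi$. A vector is $O(N^{-s})$ if each of its norms $\|\cdot\|_{(m)}$ is. Orders multiply under composition. All such estimates below are uniform in $t\le\tau$ and over bounded sets of one-particle operators and vectors. For bounded $y$, both $y_1$ and $\X(y)$ are $O(1)$, by \eqref{eq:field} and because they change $\Nex$ by at most one.

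For $f\in\varphi^\perp$ put $\sigma_f:=|f\rangle\langle\varphi|+|\varphi\rangle\langle f|$ and $\Phi(f):=\X(\sigma_f)$. If $y$ is self-adjoint, then $\hat y-\sigma_{Qy\varphi}=Q\hat yQ$. The sum $\sum_j(Q\hat yQ)_j$ commutes with $\Nex$ and has norm at most $n\|\hat y\|$ on the range of $E_n$. Hence
\begin{equation}\label{eq:XPhi}
\X(y)=\Phi(Qy\varphi)+O(N^{-1/2})\qquad(y=y^*).
\end{equation}
It follows that $\Ham_t=\Ham^0_t+O(N^{-1/2})$, where $\Ham^0_t:=\frac12\sum_\alpha\lambda_\alpha\Phi(f^\alpha_t)^2$ is norm continuous in $t$. Let $U_t$ be the unitary solution of $i\dot U_t=\Ham^0_tU_t$, $U_0=1$. By Lemma \ref{lem:moments}, $U_t$ and $U_t^*$ are $O(1)$. Integrating $\frac d{dt}U_t^*\xi_t=-iU_t^*(\Ham_t-\Ham^0_t)\xi_t$ gives
\begin{equation}\label{eq:norm}
\chi=U_\tau\Omega+O(N^{-1/2}).
\end{equation}

Let $S_t$ be the flow on $\varphi^\perp$ of the real-linear equation
\begin{equation}\label{eq:S}
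\dot h=2\sum_\alpha\lambda_\alpha\Im\ip{f^\alpha_t}h\,f^\alpha_t,\qquad S_0=1 .
\end{equation}
It does not depend on $N$, and it is bounded with bounded inverse. Differentiation shows that it preserves $\Im\ip\cdot\cdot$. Write $S:=S_\tau$. Finally, define the linear map $\iota:\hh\otimes\varphi^\perp\to\hh^{\otimes N}$ by
\[
\iota(u\otimes h):=\frac1{\sqrt N}\sum_{k\ge2}u\otimes\varphi\otimes\dots\otimes h\otimes\dots\otimes\varphi\qquad(h\text{ in factor }k).
\]
The $N-1$ summands have orthogonal ranges, so $\|\iota\|\le1$.

\begin{lemma}[Heisenberg evolution]\label{lem:heis}
Let $y,w$ be bounded operators on $\hh$ with $w\varphi=0$, and let $h\in\varphi^\perp$. With errors of order $N^{-1/2}$ in the norm of $\hh^{\otimes N}$,
\begin{align}
U_t^*\,y_1\Phi(h)\,U_t\Omega&\approx\iota\big(y\varphi\otimes S_t^{-1}h\big),\label{eq:heis1}\\
\sqrt N\,U_\tau^*\,w_1\chi&\approx\iota(k_w),\qquad k_w:=-i\sum_\alpha\lambda_\alpha\int_0^\tau wf^\alpha_t\otimes S_t^{-1}f^\alpha_t\,dt .\label{eq:heis2}
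\end{align}
\end{lemma}

\begin{proof}
We have the exact commutators
\[
[\Phi(f),\Phi(h)]=2i\Im\ip fh+N^{-1/2}\X([\sigma_f,\sigma_h]),\qquad [\Phi(f),y_1]=N^{-1/2}[\sigma_f,y]_1 .
\]
They imply
\begin{align}
i[\Ham^0_t,\Phi(h)]&=-2\sum_\alpha\lambda_\alpha\Im\ip{f^\alpha_t}h\,\Phi(f^\alpha_t)+O(N^{-1/2}),\notag\\
i[\Ham^0_t,y_1]&=N^{-1/2}\sum_\alpha\lambda_\alpha\,i[\sigma_{f^\alpha_t},y]_1\,\Phi(f^\alpha_t)+O(N^{-1}).\label{eq:comm}
\end{align}
So the time derivatives of $U_t^*\Phi(S_th)U_t$ and of $U_t^*y_1U_t$ are $O(N^{-1/2})$. Therefore
\[
U_t^*y_1\Phi(h)U_t=y_1\Phi(S_t^{-1}h)+O(N^{-1/2}).
\]
Apply this to $\Omega$. The term of $\Phi$ with label $1$ is of order $N^{-1/2}$, and the other terms give \eqref{eq:heis1}.

Since $w_1\Omega=0$, we have $U_\tau^*w_1U_\tau\Omega=\int_0^\tau U_t^*\,i[\Ham^0_t,w_1]\,U_t\Omega\,dt$. Insert \eqref{eq:comm}, then use \eqref{eq:heis1} and $i[\sigma_f,w]\varphi=-iwf$. This proves \eqref{eq:heis2} with $U_\tau\Omega$ in place of $\chi$. The vector $\chi-U_\tau\Omega$ is symmetric and $w=wQ$, so
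\[
\sqrt N\,\|w_1(\chi-U_\tau\Omega)\|\le\|w\|\,\|\Nex^{1/2}(\chi-U_\tau\Omega)\| ,
\]
which is of order $N^{-1/2}$ by \eqref{eq:norm}.
\end{proof}

\subsection{Reduction to multiplication operators}

Only multiplication operators can be carried from $\chi$ to the conditional state by \eqref{eq:transfer}. We now show that they suffice. Define the closed real subspaces of $\varphi^\perp$
\[
\mathcal R:=\overline{\{Qb\varphi\}},\qquad \mathcal R':=\overline{\{Qy\varphi\}}.
\]
Here $b$ ranges over the bounded continuous real functions on $C([0,\tau])$, and $y$ over the bounded continuous functions with values in the Hermitian $d\times d$ matrices.

\begin{lemma}[Orthogonal decomposition]\label{lem:decomp}
$\varphi^\perp=S^{-1}\mathcal R\oplus iS^{-1}\mathcal R'$, and the sum is orthogonal for $\Re\ip\cdot\cdot$.
\end{lemma}

\begin{proof}
For $u\in\varphi^\perp$ we have
\[
\Re\ip u{iS^{-1}Qy\varphi}=-\Im\ip{Su}{y\varphi}.
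\]
This vanishes for every $y$ exactly when the integrable matrix function $|\varphi(\omega)\rangle\langle(Su)(\omega)|$ is almost everywhere Hermitian. That in turn means $Su=b\varphi$ for a real $b\in L^2(|\varphi|^2\QQ)$. Bounded continuous functions are dense in that space, so the condition is $Su\in\mathcal R$. Thus $S^{-1}\mathcal R$ is the orthogonal complement of the closed subspace $iS^{-1}\mathcal R'$.
\end{proof}

\begin{proposition}[Removing one excitation]\label{prop:key}
Let $x$ be a constant Hermitian matrix, $w:=pxq$, and $\delta>0$. There are finitely many bounded continuous functions $b_\nu,c_\nu$ (real) and $y_\nu$ (Hermitian), independent of $N$, such that the random vectors
\begin{equation}\label{eq:r}
r_j:=w_j\Psi-\frac1{\sqrt N}\sum_\nu c_\nu(Y^N_j)\big(\X(b_\nu)+i\X(y_\nu)\big)\Psi
\end{equation}
satisfy $\limsup_N\E\sum_j|r_j|^2\le\delta^2$. Moreover $\E\max_j\eps_j^2\to0$.
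\end{proposition}

\begin{proof}
The vector $k_w$ lies in $p\hh\otimes\varphi^\perp$. The vectors $c\varphi$, with $c$ bounded, continuous and real, have dense complex span in $p\hh$, and complex coefficients can be moved to the second factor. By Lemma \ref{lem:decomp} we can therefore choose the functions so that
\begin{equation}\label{eq:approx}
\Big\|k_w-\sum_\nu c_\nu\varphi\otimes h_\nu\Big\|\le\delta,\qquad h_\nu:=S^{-1}Qb_\nu\varphi+iS^{-1}Qy_\nu\varphi .
\end{equation}
By \eqref{eq:XPhi}, \eqref{eq:norm} and \eqref{eq:heis1},
\[
\big\|U_\tau^*(c_\nu)_1\big(\X(b_\nu)+i\X(y_\nu)\big)\chi-\iota(c_\nu\varphi\otimes h_\nu)\big\|\to0 .
\]
Together with \eqref{eq:heis2} and $\|\iota\|\le1$, this gives
\[
\limsup_N\Big\|\sqrt N\,w_1\chi-\sum_\nu(c_\nu)_1\big(\X(b_\nu)+i\X(y_\nu)\big)\chi\Big\|\le\delta .
\]
By \eqref{eq:transfer} and the symmetry of $\chi$, the square of this norm is $\E\sum_j|r_j|^2$.

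The $c_\nu$ are bounded, and the fields in \eqref{eq:r} do not depend on $j$ and are $O(1)$. Hence $\E\max_j|w_j\Psi|^2\le2\E\sum_j|r_j|^2+C_\delta/N$, with $C_\delta$ depending on the chosen functions. Since $\delta$ is arbitrary, the left side tends to zero. Now let $x$ run over an orthonormal basis of the Hermitian matrices. Then $\sum_xxpx=(\Tr p)1=1$, so $\eps_j^2=\sum_x|(pxq)_j\Psi|^2$. This proves the last claim.
\end{proof}

\subsection{Convergence in mean square}

\begin{theorem}[Limit of the pair correlation]\label{thm:pair}
For every $\tau\le T$, $N\Delta^{(12)}_\tau$ converges in $L^2$ to a limit $\Dk_\tau$, which is a function of $(B_1,B_2)|_{[0,\tau]}$.
\end{theorem}

\begin{proof}
The case $\tau=0$ is trivial. Fix Hermitian $x,z$ of norm at most one and $\delta\in(0,1)$, and take $w$ and $r_j$ from Proposition \ref{prop:key}. For $j\ne k$ put
\[
\hat z_k:=z_k-\av{z_k},\qquad d_{jk}:=\Tr\big((x\otimes z)\Delta^{(jk)}_\tau\big)=\av{\hat z_kx'_j}.
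\]

\emph{Step 1: the covariance becomes a commutator.} We have $x'=w+w^*+v$ with $v:=qx'q$. Hence $d_{jk}=2\Re\ip{\hat z_k\Psi}{w_j\Psi}+\av{\hat z_kv_j}$. Insert \eqref{eq:r}. At a given record $\X(b_\nu)$ is a scalar, so $\av{\hat z_k\X(b_\nu)}=0$. The operator $\X(y_\nu)$ is Hermitian, so
\[
2\Re\av{\hat z_k\,i\X(y_\nu)}=\av{i[z_k,\X(y_\nu)]}=N^{-1/2}\Tr\big(i[z,y_\nu(Y^N_k)]\,\Gamma^{(k)}_\tau\big).
\]
Therefore
\begin{equation}\label{eq:djk}
d_{jk}=\frac{\kappa_{jk}}N+2\Re\ip{\hat z_k\Psi}{r_j}+\av{\hat z_kv_j},\qquad
\kappa_{jk}:=\sum_\nu c_\nu(Y^N_j)\Tr\big(i[z,y_\nu(Y^N_k)]\,\Gamma^{(k)}_\tau\big).
\end{equation}

\emph{Step 2: the errors.} The Gram matrix of the vectors $\hat z_k\Psi$ has diagonal entries at most one and off-diagonal entries $\Tr((z\otimes z)\Delta^{(kl)}_\tau)$. By \eqref{eq:sum} its operator norm is at most $1+C\Zc^{1/2}\le C\Zc$. Thus
\[
\sum_k|\ip{\hat z_k\Psi}{r_j}|^2\le C\Zc\,|r_j|^2 .
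\]
Next, $\hat z_k=z'_k-\av{z'_k}$, and $v_j$ has a factor $q_j$ on each side. So \eqref{eq:split} gives $|\av{\hat z_kv_j}|\le C\eps_j(\eps_{jk}+\eps_j\eps_k)$. Using \eqref{eq:sum} again,
\[
\sum_{j\ne k}\Big|d_{jk}-\frac{\kappa_{jk}}N\Big|^2\le C\Zc\Big(\sum_j|r_j|^2+\max_j\eps_j^2\Big),
\]
with $C$ independent of $\delta$. We use this on the event $\mathcal A:=\{\Zc\le1/\delta\}$, which is symmetric in the labels. On its complement we use $\sum_{j\ne k}|d_{jk}|^2\le C\Zc$ and $\PP(\mathcal A^c)\le\E[\Zc1_{\mathcal A^c}]\le\delta\,\E\Zc^2\le C\delta$. Exchangeability and Proposition \ref{prop:key} then give
\begin{equation}\label{eq:close}
\limsup_N\E\,|Nd_{12}-\kappa_{12}1_{\mathcal A}|^2\le C\delta .
\end{equation}

\emph{Step 3: the limit.} For each $\delta$, the variable $\kappa_{12}$ is bounded uniformly in $N$. So \eqref{eq:close} shows that $|Nd_{12}|^2$ is uniformly integrable. By \eqref{eq:records}, $\kappa_{12}$ converges in probability to
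\[
\kappa^\delta:=\sum_\nu c_\nu(Y_1)\Tr\big(i[z,y_\nu(Y_2)]\,\gamma_{2,\tau}\big),
\]
a function of $(B_1,B_2)|_{[0,\tau]}$. Hence $\limsup_N\E[|Nd_{12}-\kappa^\delta|\wedge1]\le C\sqrt\delta$. It follows that $Nd_{12}$ is Cauchy in probability, and that its limit is the limit in probability of $\kappa^\delta$ as $\delta\to0$. Uniform integrability gives convergence in $L^2$. The matrices $x\otimes z$ span all two-particle operators, which completes the proof.
\end{proof}

\subsection{A closed form}

The limit theorem does not depend on this subsection, which makes its covariance explicit. The description of the kernel as a conditioned covariance minus the vacuum covariance is due to \cite{Kar2}. Let $\Pi$ be the projection onto the second summand in Lemma \ref{lem:decomp}.

\begin{proposition}[The kernel]\label{prop:kernel}
Let $x,z$ be Hermitian matrices and $u,u'$ bounded measurable real functions on $C([0,\tau])$. Put $h:=u\,qx\varphi$ and $h':=u'qz\varphi$. Then
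\[
\E\big[u(Y_1)u'(Y_2)\Tr((x\otimes z)\Dk_\tau)\big]=\Re\ip{S^{-1}h'}{\Pi S^{-1}h}-\Re\ip{h'}h ,
\]
and these identities determine $\Dk_\tau$.
\end{proposition}

\begin{proof}
By (Q1) the $Y_j$ are independent with law $|\varphi|^2\QQ$, $\gamma_{j,\tau}=p(Y_j)$, and $B_j$ is a function of $Y_j$. This gives the last assertion. For the identity, assume $|x|,|z|\le1$. Since the $c_\nu$ are real and $Qy_\nu\varphi=S(-i\Pi h_\nu)$,
\[
\E|\kappa^\delta|^2\le4\Big\|\sum_\nu c_\nu\varphi\otimes Qy_\nu\varphi\Big\|^2\le C\Big\|\sum_\nu c_\nu\varphi\otimes h_\nu\Big\|^2\le C .
\]
So $\kappa^\delta\to\Tr((x\otimes z)\Dk_\tau)$ in $L^1$. Also $\ip\varphi{u'\,i[z,y_\nu]\varphi}=-2\Im\ip{h'}{Qy_\nu\varphi}=2\Re\ip{S^{-1}h'}{\Pi h_\nu}$, and hence
\[
\E[u(Y_1)u'(Y_2)\kappa^\delta]=2\Re\Big\langle S^{-1}h',\ \Pi\sum_\nu\ip{u\varphi}{c_\nu\varphi}h_\nu\Big\rangle .
\]
By \eqref{eq:approx}, as $\delta\to0$ the sum tends to
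\[
-i\sum_\alpha\lambda_\alpha\int_0^\tau\ip h{f^\alpha_t}S_t^{-1}f^\alpha_t\,dt=\tfrac12\big(S^{-1}h+iS^{-1}(ih)\big).
\]
The equality follows from $\frac d{dt}S_t^{-1}h=2\sum_\alpha\lambda_\alpha\Im\ip h{f^\alpha_t}S_t^{-1}f^\alpha_t$, applied to $h$ and to $ih$. Finally $\Pi$ fixes $iS^{-1}(ih)$, because $\ip rh=0$ for all $r\in\mathcal R$, and $\Re\ip{S^{-1}h'}{iS^{-1}(ih)}=-\Re\ip{h'}h$.
\end{proof}

\section{The dynamic central limit theorem}\label{sec:clt}

\subsection{The limiting covariance}

By Theorem \ref{thm:pair}, Proposition \ref{prop:rate} and dominated convergence, $N\Delta^{(12)}$ converges in $L^2(dt\otimes d\PP)$. Its conditional expectations given $(B_1,B_2)$ have the same limit. So the limit has a version $\Dk_t(B_1,B_2)$ that is a progressively measurable functional of the two paths. Put
\[
\theta_t:=\Tr_2\big((1\otimes\Lq)\Dk_t\big),\qquad \bar\theta_t(\omega):=\E\,\theta_t(B_1,\omega),
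\]
and, for $k\ge2$,
\begin{equation}\label{eq:C}
\zeta_{k,t}:=\big(\theta_t(B_1,B_k),\ \Mop[\gamma_{k,t}]+\bar\theta_t(B_k)\big)\in\HH^2,\qquad
\Ck_t(B_1):=\E\big[\zeta_{2,t}\otimes\zeta_{2,t}\,\big|\,B_1\big].
\end{equation}
We regard $\Ck_t$ as a nonnegative operator on $\HH^2$. Let $W$ and $\beta$ be independent standard Brownian motions in $\R$ and $\HH^2$, and define
\begin{equation}\label{eq:VW}
(V_t,\mathcal W_t):=\int_0^t\Ck_s(W)^{1/2}\,d\beta_s .
\end{equation}
These are continuous square-integrable martingales whose brackets with $W$ vanish.

To state the conditional form of the theorem we recall the objects of \cite{Kar1}. For Hermitian $A_0,B_0$, let
\[
\phi^{(k)}_t:=\Tr(A_0\Theta^{(1k)}_t)\Tr(B_0\Theta^{(1k)}_t),\qquad
\psi^N_t:=\sum_{k\ge2}\Tr(A_0\Theta^{(1k)}_t)\Tr\big(B_0\Mop[\Gamma^{(k)}_t]\big).
\]
By Theorem \ref{thm:pair}, \eqref{eq:records} and exchangeability, the limits
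\begin{gather*}
\Xi_t:=\lim_NN^2\,\E\big[\Delta^{(12)}_t\otimes\Delta^{(12)}_t\big],\qquad \Sigma^{\mathrm{cr}}_t(A_0,B_0):=\lim_N\E\psi^N_t,\\
\Sigma_t(A_0,B_0):=\lim_NN^2\,\E\phi^{(2)}_t=\Tr\big[(A_0\otimes\Lq\otimes B_0\otimes\Lq)\,\Xi_t\big]
\end{gather*}
exist for every $t$. Set also $\Sigma^{\mathrm{mf}}_t(A_0,B_0):=\E[\Tr(A_0\Mop[\gamma_t])\Tr(B_0\Mop[\gamma_t])]$. The following two conditions are contained in the clauses of Hypothesis (A) with the same names.
\begin{itemize}
\item[(A4)] $\sup_N\sup_{t\le T}N\,\E\big|\sum_{k\ge2}\Delta^{(1k)}_t\big|^2<\infty$.
\item[(A6)] For all Hermitian $A_0,B_0$ and all $t\le T$, we have $N^4\operatorname{Cov}(\phi^{(2)}_t,\phi^{(3)}_t)\to0$, and $\int_0^t(\psi^N_s-\E\psi^N_s)\,ds\to0$ in probability.
\end{itemize}

\subsection{Statement and proof}

\begin{theorem}[Dynamic central limit theorem]\label{thm:main}
Under Assumption \ref{ass}, with $\Gamma^N_0=\gamma_0^{\otimes N}$, the following hold.
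\begin{enumerate}
\item[(i)] The sequence $(B_1,\gamma,F^N,\Gemp^N,M^{\mathrm{id}},M^{\mathrm{mf}})$ is tight and converges in law to $(W,\gamma,F,\Gemp,V,\mathcal W)$. Here $(V,\mathcal W)$ is given by \eqref{eq:VW}, and $(\gamma,F,\Gemp)$ is the unique solution of \eqref{eq:sys1}--\eqref{eq:sys3}. Both $F$ and $\Gemp$ take values in $\HH$.
\item[(ii)] $\Gemp$ is centred Gaussian and independent of $W$. Given $W$, the process $(F,\Gemp,V,\mathcal W)$ is centred Gaussian. In particular $F$ is Gaussian given $(W,\mathcal W)$.
\item[(iii)] $\E\sup_{t\le T}\big|\langle M^N\rangle_t-\int_0^t\Ck_s(B_1)\,ds\big|\to0$, and for Hermitian $A_0,B_0$,
\[
\E\big\langle\Tr(A_0V),\Tr(B_0V)\big\rangle_t=\int_0^t\Sigma_s(A_0,B_0)\,ds .
\]
\item[(iv)] If moreover (A4) and (A6) hold, then $(V,\mathcal W)$ is a Gaussian martingale independent of $W$. The brackets of $V$ and $\mathcal W$ then have densities $\Sigma$ and $\Sigma^{\mathrm{mf}}$, and their cross bracket has density $\Sigma^{\mathrm{cr}}$.
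\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: conditionally independent summands.} In this step norms are taken with respect to $dt\otimes d\PP$. By exchangeability, the $L^2$ norm of $N\Theta^{(jk)}-\theta(B_j,B_k)$ is the same for all $j\ne k$, and it tends to zero. Given $B_k$, the variables $\theta(B_j,B_k)$, $j\ne k$, are independent with mean $\bar\theta(B_k)$. Hence
\begin{equation}\label{eq:bar}
\sum_j\Theta^{(jk)}-\bar\theta(B_k)\to0\quad\text{in }L^2 .
\end{equation}
With \eqref{eq:records} this gives $\zeta^N_k-\zeta_k\to0$ in $L^2$, uniformly in $2\le k\le N$. The remaining integrand $\zeta^N_1$ is bounded in $L^2$. By It\^o's isometry and Doob's inequality,
\begin{equation}\label{eq:Mtilde}
\E\sup_{t\le T}\big|M^N_t-\widetilde M^N_t\big|^2\to0,\qquad \widetilde M^N:=\frac1{\sqrt N}\sum_{k=2}^N\int_0^\cdot\zeta_k\,dB_k .
\end{equation}
Given $B_1$, the $\zeta_k$ are independent and identically distributed. The law of large numbers gives $N^{-1}\sum_{k\ge2}\zeta_k\otimes\zeta_k\to\Ck(B_1)$ in $L^1$. By Cauchy--Schwarz, $N^{-1}\sum_k\zeta^N_k\otimes\zeta^N_k$ has the same limit. This is the first part of (iii). The second part follows from \eqref{eq:VW}, since $\E[\Tr(A_0\theta_t)\Tr(B_0\theta_t)]=\Sigma_t(A_0,B_0)$ for almost every $t$.

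\emph{Step 2: convergence in law.} Conditionally on $B_1=\omega$, the process $\widetilde M^N$ is the same sum with $\omega$ in place of $B_1$. For almost every $\omega$ it is a continuous martingale, and its bracket converges to $\int_0^\cdot\Ck_s(\omega)\,ds$ by the law of large numbers. Apply (Q2) and integrate over $\omega$. Since $\gamma$ and $Z$ are functions of $B_1$, we find that $(B_1,\gamma,Z,\widetilde M^N)$ converges in law to $(W,\gamma,Z,(V,\mathcal W))$, where $\gamma$ and $Z$ are now built from $W$. By \eqref{eq:Mtilde} and \eqref{eq:lin}, both $M^N$ and $M^N+R^N$ differ from $\widetilde M^N$ by terms that vanish uniformly in probability. Now (Q3), applied to \eqref{eq:lin}, gives joint convergence of $X^N$ to the solution of
\[
X=\int_0^\cdot dZ\,X+(V,\mathcal W).
\]
This is the system \eqref{eq:sys2}--\eqref{eq:sys3}. It is linear on $\HH^2$ with bounded coefficients, so its solution is unique. A sequence that converges in law on a Polish space is tight. This proves (i).

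\emph{Step 3: Gaussianity.} Let $d\mathcal E=dZ\,\mathcal E$, $\mathcal E_0=1$. The matrix $\mathcal E_t$ is invertible and is a function of $W$. Since $W$ and $\beta$ have zero bracket,
\[
X_t=\mathcal E_t\int_0^t\mathcal E_s^{-1}\Ck_s(W)^{1/2}\,d\beta_s .
\]
Given $W$, this and \eqref{eq:VW} are Wiener integrals, hence jointly centred Gaussian. The second component of $\zeta_2$ does not involve $B_1$, so the $\mathcal W$-block of $\Ck$ is deterministic. Thus $\mathcal W$ is Gaussian and independent of $W$. The same holds for $\Gemp$, because \eqref{eq:sys2} has deterministic coefficients. This proves (ii).

\emph{Step 4: the effect of (A4) and (A6).} By \eqref{eq:VW} it is enough to show that the three blocks of $\Ck$ are deterministic and have the stated values.

The matrices $\Delta^{(jk)}$ and $\Delta^{(kj)}$ differ by the swap. So (A4) and exchangeability give $\sum_j\Theta^{(jk)}\to0$ in $L^2$, and \eqref{eq:bar} forces $\bar\theta=0$. The $\mathcal W$-block is therefore $\Sigma^{\mathrm{mf}}$.

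Take $B_0=A_0$. For almost every $t$, the nonnegative variables $N^2\phi^{(k)}_t$ converge in $L^1$ to $e_k:=\Tr(A_0\theta_t(B_1,B_k))^2$. Conditional independence, Fatou's lemma and (A6) give
\[
\E\big[\E[e_2\mid B_1]^2\big]=\E[e_2e_3]\le\liminf_NN^4\,\E\big[\phi^{(2)}_t\phi^{(3)}_t\big]=(\E e_2)^2 .
\]
So $\E[e_2\mid B_1]$ is constant. By polarisation, the $V$-block is $\Sigma$.

Finally, since $\bar\theta=0$, the argument of Step 1 shows that $\psi^N$ converges in $L^1(dt\otimes d\PP)$ to the cross block of $\Ck(B_1)$ evaluated at $(A_0,B_0)$. By the second part of (A6), this block equals its mean for almost every $t$, and that mean is $\Sigma^{\mathrm{cr}}$. This proves (iv).
\end{proof}

\section{Status}\label{sec:status}

Parts (i), (ii) and (iv) of Theorem \ref{thm:main} give \cite[Theorem 13.1]{Kar1}, since convergence in the uniform topology implies convergence in the Skorokhod topology. Clauses (A2), (A3) and (A5) of Hypothesis (A) are not used, and no subsequence is needed. Parts (i) and (iii) give the unconditional Theorem 13.3 and Corollary 13.4 of \cite{Kar1}, again along the whole sequence. Parts (i)--(iii), with Propositions \ref{prop:lin} and \ref{prop:kernel}, give \cite[Theorems 1.1 and 1.2]{Kar2}, with the kernel written in our notation.

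Two related statements are not reproved. Corollary 13.2 of \cite{Kar1} assumes a conjecture in order to obtain a unique limit, and proposes deterministic brackets for it. Theorem \ref{thm:main} gives the unique limit without the conjecture, with the brackets \eqref{eq:C}, and we make no claim about the formulas proposed there. Theorem 1.3 of \cite{Kar2} gives a rate for commuting data, and an example in which the bracket of $V$ is random. That example shows that the conclusion of part (iv) cannot hold for all data.

\end{document}
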